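\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oc}{\overline{c}}
\newcommand{\Lead}{\textsc{Lead}}
\newcommand{\Smooth}{\textsc{SmoothLead}}

\title{Truthful Reverse Auctions for Contextual Bandits\\ via Perturbed Greedy Selection: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the result of Patra, Damle, Padala and Gujar that a buyer can learn the context-dependent quality of strategic providers through a truthful, individually rational reverse auction, with $\widetilde O(\sqrt T)$ regret against the optimal auction. We give a short, self-contained proof without confidence intervals or elimination. The auction gives one random provider a random bonus and hires the leader. This already proves the result under their definition of truthfulness, with a better regret bound. To obtain ex-post monotonicity too, and hence truthfulness over the whole horizon, we make the quality estimates $\frac12$-Lipschitz in each virtual cost. Our mechanism differs from theirs by necessity: two examples show that, as printed, their payments are not truthful and their allocation is not monotone.
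\end{abstract}

\section{Introduction}

A user who sends queries to competing large language model (LLM) providers knows neither what an answer costs each provider nor how good it will be. Patra et al.~\cite{patra} model this as a reverse auction run on a linear contextual multi-armed bandit (MAB), with $M$ providers, $T$ queries and dimension $d$. Their main result is Corollary~1, which combines their Theorems 2, 3, 5 and 6. It asserts that an auction can be ex-post incentive compatible (EPIC) and ex-post individually rational (EPIR) while having regret of order $\sqrt T$, up to logarithms, against the optimal auction.

\paragraph{Our Goal.} We seek a proof that can be checked in full in a few pages. The argument in \cite{patra} uses a staged elimination algorithm with four branches, a nested induction on its active sets, five lemmas imported from \cite{auer,chu}, and an imported estimator for integrals. We use none of these.

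\paragraph{Challenges.} A bid affects who is hired, hence what is observed, hence every later estimate. The monotonicity proof in \cite{patra} treats the estimates as independent of the bids, and Chen, Feng and Zhao~\cite{cfz} pointed out that this step is unjustified. Section~\ref{sec:examples} shows that Theorems 3 and 5 of \cite{patra} are in fact false as printed. We therefore prove the main result with a different explicit mechanism.

\paragraph{Our Approach.} We score each provider by estimated quality minus virtual cost, add a random bonus to one score, and hire the leader. The bonus ignores the bids and does all the exploring. The estimates may depend on the bids, provided that they do so slowly. If lowering a virtual cost by $h$ moves every estimate by at most $h/2$, then a leader who lowers its bid remains the leader.

\paragraph{Our Contributions.} \textbf{First,} the rule \Lead, with one regression per provider, gives an auction that is EPIC and EPIR as defined in \cite{patra}. At fixed confidence its regret is $O(M\sqrt{dT\ln(MT)})$, which implies the bound $O(M^2\sqrt{dT\ln T})$ of their Theorem~6. This proof consists of Theorem~\ref{thm:pay}, Lemmas~\ref{lem:forecast} and~\ref{lem:regret}, and one further paragraph. \textbf{Second,} their definition of EPIC holds the history fixed, whereas their Theorem~5 aims at ex-post monotonicity, which lets the bid alter the history. The rule \Smooth\ has this stronger property and differs from \Lead\ only in its estimates and parameters. Its regret bound has one more factor $\ln T$ than the statement of their Theorem~6. Their proof incurs that factor too, since it ends with
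\begin{equation}\label{eq:theirs}
2\sqrt T+40M^2\bigl(1+\ln(2TM/\kappa)\bigr)\sqrt{dT\lceil\ln T\rceil}
\end{equation}
at confidence $1-\kappa$. Up to an absolute constant, our bound is at most \eqref{eq:theirs} divided by $\sqrt M$.

\section{Related Work}

\paragraph{Multi-Armed Bandits.} Dyadic accuracy levels for linear bandits go back to \cite{auer,chu}. Our bonus implements the inverse gap weighting of Abe and Long~\cite{al}. The analysis of \Lead\ is a version of Foster and Rakhlin's reduction to online regression~\cite{fr}, and its regret rate is known from that work. The forecaster and its loss bound are due to Vovk~\cite{vovk} and Azoury and Warmuth~\cite{aw}. \Smooth\ interpolates on Freudenthal's triangulation~\cite{freud}, written as a random rounding in the manner of the Lov\'asz extension~\cite{lovasz}. Its bounded corrections at successive scales resemble algorithmic chaining~\cite{gg}.

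\paragraph{Reverse Auctions.} Virtual costs, the payment identity and the optimal auction that serves as our benchmark are Myerson's~\cite{myerson}. For procurement with finitely many contexts, \cite{cfz} obtains exact truthfulness with regret $\widetilde O(T^{2/3})$ and, under a margin condition, approximate truthfulness with regret $\widetilde O(\sqrt T)$.

\paragraph{MABs and Mechanism Design.} Deterministic truthful pay-per-click mechanisms have regret $\Omega(T^{2/3})$ \cite{bss,dk}. Babaioff, Kleinberg and Slivkins~\cite{bks} overcame this barrier by resampling the bids. Our payment rule is theirs, reflected to costs, and we include a direct verification. Choosing the provider to explore independently of the bids is also their idea. Abhishek, Jain and Gujar~\cite{ajg} state a contextual result for forward auctions that is the precursor of \cite{patra}. For adversarial bandits without contexts, Hu and Simchi-Levi~\cite{hs} prove monotonicity by showing that, in expectation, the direct effect of a bid outweighs its effect through learning. \Smooth\ enforces such a comparison by construction, in every round and for every random seed.

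\section{Preliminaries}

Table~\ref{tab} collects the recurring notation.

\begin{table}[h]
\centering
\caption{Notation}\label{tab}
\begin{tabular}{ll}
\toprule
$c_i,\ b_i,\ \psi_i$ & cost, bid, and virtual cost passed to the allocation rule\\
$r_{i,t},\ v_{i,t},\ \hat v_{i,t}$ & realized, expected and estimated reward\\
$B_{i,t},\ I_t$ & bonus of provider $i$, and provider hired, in round $t$\\
$\eta,\ \Lambda$ & scale and cap of the bonus\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Model}

Let $M,T\ge2$. Provider $i$ has a private cost $c_i\in[\underline c_i,\oc_i]\subset[0,\infty)$ per query and submits one bid $b_i$ from this interval at the start. In round $t$ the user sees a context $x_t\in\mathbb R^d$, hires and pays a provider $I_t$, and observes only $r_{I_t,t}$. The contexts form an arbitrary fixed sequence. The reward vectors are independent across rounds and of the costs, with $\E r_{i,t}=v_{i,t}=\theta_i^\top x_t$ for unknown $\theta_i$. We assume $r_{i,t}\in[0,1]$ and $\|x_t\|_2,\|\theta_i\|_2\le1$, as do the lemmas of \cite{chu} on which \cite{patra} relies. If the payment is $p$, the hired provider gains $p-c_{I_t}$ and the user gains $v_{I_t,t}-p$.

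\begin{definition}
A mechanism is \emph{EPIR} if a truthful provider never has negative utility in any round. It is \emph{EPIC} if, for all $i$, $t$, $b_{-i}$ and every fixed history supplied to it in round $t$, the bid $c_i$ maximizes the expected utility of $i$ in that round. It is \emph{horizon-EPIC} if the same holds when the table $(r_{i,t})$ is fixed instead and the history is the one that the bids generate. Expectations are over the mechanism's coins.
\end{definition}

The first two notions are Definitions 6 and 5 of \cite{patra}. The third implies that truthful bidding maximizes total expected utility on every reward table.

\subsection{Optimal Reverse Auction}

The costs are independent, with distribution functions $F_i$ and positive densities $f_i$. The virtual costs $\Psi_i(c)=c+F_i(c)/f_i(c)$ are increasing. With the $\theta_i$ known, the optimal auction (\cite{myerson}; Theorem~2 of \cite{patra}) gives the user expected utility
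\[
\mathrm{OPT}=\E\sum_t\max_i\bigl(v_{i,t}-\Psi_i(c_i)\bigr).
\]
As in \cite{patra}, every query is assigned. To let the user decline a query, add a dummy provider whose reward, virtual cost and payment are zero.

\subsection{Stochastic and Unknown Rewards}

An allocation rule receives a vector $\psi\in\mathbb R^M$ of virtual costs. Its regret is
\[
R_T(\psi)=\sum_t\Bigl[\max_i(v_{i,t}-\psi_i)-(v_{I_t,t}-\psi_{I_t})\Bigr].
\]
Fix $\kappa\in(0,1)$ and put
\[
\lambda=\ln(2M^2T/\kappa),\qquad D=2+2d\ln(1+T)+16\lambda .
\]
If $T\le MD$, both of our rules simply hire the provider with least $\psi_i$ throughout. This is monotone and has regret at most $T\le\sqrt{MDT}$. From now on assume $T>MD$.

A \emph{forecaster} for provider $i$ is \emph{fed} the pair $(x_t,r_{i,t})$ at the end of some of the rounds. Its prediction in round $t$ is
\[
x_t^\top\Bigl(I_d+x_tx_t^\top+\sum_\tau x_\tau x_\tau^\top\Bigr)^{-1}\sum_\tau r_{i,\tau}x_\tau
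\]
truncated to $[0,1]$, where $\tau$ runs over the earlier rounds in which it was fed.

\section{Our Approach}

\subsection{Ex-Post Monotonicity}

\begin{definition}
A rule is \emph{ex-post monotone} if, for all contexts, reward tables and coins, a provider $i$ hired in round $t$ of the run on $\psi$ is also hired in round $t$ of any run in which only $\psi_i$ is lowered.
\end{definition}

Summing over rounds gives Definition 3 of \cite{patra}.

\subsection{Monotone MAB Algorithms}

Both rules act as follows in round $t$, with parameters $\eta,\Lambda>0$.

\begin{center}
\fbox{\parbox{0.9\linewidth}{
Draw $J_t\in[M]$ and $U_t\in(0,1]$ uniformly and independently. Set $B_{i,t}=\min\{\Lambda,\eta/U_t\}$ for $i=J_t$, and $B_{i,t}=0$ otherwise. Hire the provider maximizing $\hat v_{i,t}-\psi_i+B_{i,t}$, breaking ties by least index.}}
\end{center}

Note that
\begin{equation}\label{eq:bonus}
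\Pr(B_{i,t}\ge\beta)\le\frac{\eta}{M\beta}\quad\text{for all }\beta>0,\quad\text{with equality if }\eta\le\beta\le\Lambda .
\end{equation}

\paragraph{The rule \Lead.} Take $\Lambda=1$ and $\eta=M\sqrt{D/T}$. Each provider has one forecaster, which is fed whenever that provider is hired, and $\hat v_{i,t}$ is its prediction. For a fixed history, lowering $\psi_i$ raises the score of $i$ and changes no other score.

\paragraph{The rule \Smooth.} Put
\[
K=\Bigl\lceil\tfrac12\log_2\tfrac{T}{MD}\Bigr\rceil,\quad \eps_k=2^{-k},\quad\delta_k=4K\eps_k,\quad L=10MK,\quad\Lambda=3L,\quad\eta=\Lambda\eps_K .
\]
For $k\in[K]$ and $u\in[0,1)$, round $\psi$ to the grid $\delta_k\mathbb Z^M$ by
\[
\rho_k(\psi,u)=\bigl(\delta_k\lfloor\psi_j/\delta_k+u\rfloor\bigr)_{j\in[M]},
\]
using the same $u$ in every coordinate. Let $N_k(\psi)$ be the set of points obtained as $u$ varies. Each coordinate jumps at most once, so $|N_k(\psi)|\le M+1$.

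We first define the rule as though all past rewards were visible. Lemma~\ref{lem:observe} will show that it needs only observed ones. There is a forecaster $(i,k,z)$ for each provider $i$, level $k\in[K]$ and grid point $z\in\delta_k\mathbb Z^M$. Call its prediction $y^k_{i,t}(z)$. Let $\operatorname{clip}(y;a,\eps)$ be the point of $[a-\eps,a+\eps]$ nearest to $y$. For all $\psi\in\mathbb R^M$ define
\begin{equation}\label{eq:est}
\hat v^0_{i,t}(\psi)=\tfrac12,\qquad
\hat v^k_{i,t}(\psi)=\int_0^1\operatorname{clip}\Bigl(y^k_{i,t}\bigl(\rho_k(\psi,u)\bigr);\ \hat v^{k-1}_{i,t}(\psi),\ \eps_k\Bigr)\,du .
\end{equation}
The rule hires using $\hat v_{i,t}=\hat v^K_{i,t}(\psi)$. The level-$k$ score of $i$ is $\hat v^k_{i,t}(\psi)-\psi_i+B_{i,t}$, and its \emph{lead} $\ell^k_{i,t}(\psi)$ is this score minus the largest level-$k$ score of another provider. Finally,
\begin{equation}\label{eq:feed}
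\text{forecaster $(i,k,z)$ is fed in round $t$ if and only if }\ \ell^{k-1}_{i,t}(z)>L\eps_k .
\end{equation}
This defines everything by recursion on $t$. The actual input $\psi$ does not occur in \eqref{eq:feed}. It only determines which forecasters are consulted.

\subsection{Resampling Procedure}

Fix $\mu\in(0,1)$. Independently for each $i$, keep $\tilde b_i=b_i$ with probability $1-\mu$, and otherwise \emph{resample}:
\[
\tilde b_i=\oc_i-(\oc_i-b_i)\,\gamma_i^{1/(1-\mu)},\qquad\gamma_i\text{ uniform on }[0,1].
\]
Run the allocation rule on $\psi_i=\Psi_i(\tilde b_i)$. Whenever $i$ is hired, pay it $b_i$, plus a premium $(\oc_i-b_i)/\mu$ if its bid was resampled. These are the payments of \cite{patra}. The one change is the exponent $1/(1-\mu)$, restored from \cite{bks}. The premium is nonnegative, so the mechanism is EPIR. With probability at least $1-M\mu$, no bid is changed.

\begin{theorem}[after \cite{bks}]\label{thm:pay}
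Fix $i$, $t$, $b_{-i}$, and either the history or the reward table. Let $a(s)$ be the probability that $i$ is hired in round $t$ when $\tilde b_i=s$, and let $A(b)$ be that probability when $b_i=b$. The expected payment to $i$ in round $t$ is $bA(b)+\int_b^{\oc_i}A$. If $a$ is non-increasing, then $b=c_i$ maximizes the expected utility of $i$ in that round.
\end{theorem}

\begin{proof}
Drop the index $i$. For $b<\oc$, a resampled bid has density $(1-\mu)(\oc-b)^{\mu-1}(\oc-s)^{-\mu}$ on $(b,\oc)$. Let $G(b)$ be the mean of $a$ under this density. Then $A=(1-\mu)a+\mu G$, and the expected premium is
\[
Q(b)=(\oc-b)G(b)=(1-\mu)(\oc-b)^{\mu}\int_b^{\oc}a(s)(\oc-s)^{-\mu}\,ds .
\]
This function is absolutely continuous, vanishes at $\oc$, and satisfies $Q'=-\mu G-(1-\mu)a=-A$ almost everywhere. Hence $Q(b)=\int_b^{\oc}A$.

If $a$ is non-increasing then so is $A$, because $\tilde b$ is non-decreasing in $b$ for fixed coins. Bidding $b$ rather than $c$ then loses $Q(c)-Q(b)-(b-c)A(b)=\int_c^b\bigl(A(s)-A(b)\bigr)ds\ge0$.
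\end{proof}

\section{Theoretical Analysis}

\subsection{Monotonicity of \Smooth}

\begin{theorem}\label{thm:mono}
For all contexts, reward tables and bonuses, changing one coordinate of $\psi$ by $h>0$ changes each $\hat v^k_{i,t}(\psi)$ by at most $h/2$. Consequently \Smooth\ is ex-post monotone.
\end{theorem}

\begin{proof}
Suppose that $\hat v^{k-1}_{i,t}$ changes by at most $w$. The point $\rho_k(\psi,u)$ changes on a set of $u$ of measure at most $h/\delta_k$. The integrand in \eqref{eq:est} changes by at most $w+2\eps_k$ on that set and by at most $w$ elsewhere. So each of the $K$ levels adds at most $2\eps_kh/\delta_k=h/(2K)$ to the change.

Lowering $\psi_i$ by $h$ therefore raises the score of $i$ by at least $h/2$, and raises any other score by at most $h/2$. If $i$ was hired, it still is.
\end{proof}

\begin{lemma}\label{lem:observe}
In the run on $\psi$, for all $i,k,t$ and $z\in N_k(\psi)$,
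\begin{equation}\label{eq:sandwich}
\ell^K_{i,t}(\psi)>2L\eps_k\ \Longrightarrow\ (i,k,z)\text{ is fed in round }t\ \Longrightarrow\ I_t=i .
\end{equation}
Moreover, \Smooth\ can be run from the observed rewards alone, by storing only the at most $M(M+1)K$ forecasters $(i,k,z)$ with $z\in N_k(\psi)$.
\end{lemma}

\begin{proof}
Compare a level-$(k-1)$ score at $z$ with the corresponding level-$K$ score at $\psi$. Each coordinate of $z-\psi$ is at most $\delta_k$ in size. By Theorem~\ref{thm:mono}, the level-$(k-1)$ estimates at $z$ and $\psi$ differ by at most $M\delta_k/2$. Levels $k,\dots,K$ move the estimate by at most $2\eps_k$. So the scores differ by at most $(4K+2MK+2)\eps_k\le L\eps_k/2$, and the leads by at most $L\eps_k$. With \eqref{eq:feed}, this gives \eqref{eq:sandwich}.

For $l\le k$ and $n=2^{k-l}$, the identity $\lfloor x/n\rfloor=\lfloor\lfloor x\rfloor/n\rfloor$ gives
\[
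\rho_l\bigl(\rho_k(\psi,u),u'\bigr)=\rho_l\bigl(\psi,(u+\lfloor nu'\rfloor)/n\bigr).
\]
Hence $N_l(z)\subseteq N_l(\psi)$ for $z\in N_k(\psi)$. The stored forecasters and the bonus therefore determine both $I_t$ and the test \eqref{eq:feed} for every stored forecaster. By \eqref{eq:sandwich}, those that must be fed belong to the hired provider, whose reward is observed.
\end{proof}

In particular, a round takes time polynomial in $M$, $d$ and $\log T$. To define \Smooth\ on an arbitrary history, which includes the past bonuses, set the unobserved rewards to zero. By Lemma~\ref{lem:observe} this alters no actual run. By Theorem~\ref{thm:mono}, applied to the completed table, the rule is then also monotone for each fixed history.

\subsection{Regret Analysis}

Fix $\psi$. Write $\E_t$ for expectation given all rewards and bonuses before round $t$. These determine the predictions and estimates of round $t$. Under both rules, whether a forecaster is fed in round $t$ depends only on them and on the current bonus.

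\begin{lemma}[after \cite{vovk,aw,fr}]\label{lem:forecast}
Let a forecaster for provider $i$ predict $y_t$, let $\chi_t$ indicate that it is fed in round $t$, and put $q_t=\E_t\chi_t$. With probability at least $1-e^{-\lambda}$,
\[
\sum_tq_t\,(y_t-v_{i,t})^2\le D .
\]
\end{lemma}

\begin{proof}
Drop the index $i$, and let $X_t=\chi_t[(y_t-r_t)^2-(v_t-r_t)^2]$. We first show that $\sum_tX_t\le1+d\ln(1+T)$. Truncation only decreases $X_t$, so we may ignore it in this step. Number the fed rounds $n=1,\dots,N$ and put
\[
V_n=I_d+\sum_{m\le n}x_mx_m^\top,\qquad S_n=\sum_{m\le n}r_mx_m,\qquad
\Phi_n=S_n^\top V_n^{-1}S_n=\max_w\,(2w^\top S_n-w^\top V_nw).
\]
For $w=V_n^{-1}S_{n-1}$ we have $y_n=w^\top x_n$, and so
\[
\Phi_{n-1}\ge w^\top S_{n-1}+y_n^2,\qquad
\Phi_n=w^\top S_{n-1}+2r_ny_n+r_n^2\,x_n^\top V_n^{-1}x_n .
\]
Also $x_n^\top V_n^{-1}x_n=1-\det V_{n-1}/\det V_n\le\ln(\det V_n/\det V_{n-1})$. Subtract, sum over $n$, and bound $\Phi_N$ from below by taking $w=\theta$. This gives the claimed bound:
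\[
\sum_n(y_n^2-2r_ny_n)\le\ln\det V_N-\Phi_N\le d\ln(1+T)+1+\sum_n(v_n^2-2r_nv_n).
\]

Now let $m_t=q_t(y_t-v_t)^2$. Since $X_t=\chi_t(y_t-v_t)(y_t+v_t-2r_t)$, we have $\E_tX_t=m_t$ and $\E_tX_t^2\le4m_t$. The inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ gives $\E_te^{-X_t/8}\le e^{-m_t/16}$. Thus $\exp\sum_t(m_t/16-X_t/8)$ has mean at most $1$. By Markov's inequality, $\sum_tm_t\le2\sum_tX_t+16\lambda\le D$ with probability at least $1-e^{-\lambda}$.
\end{proof}

Define the \emph{error} and the \emph{estimated gap} of provider $i$ by
\[
e_{i,t}=|\hat v_{i,t}-v_{i,t}|,\qquad
\Delta_{i,t}=\max_j(\hat v_{j,t}-\psi_j)-(\hat v_{i,t}-\psi_i).
\]
An error matters only to the extent that it exceeds the gap.

\begin{lemma}\label{lem:regret}
Suppose that $e_{i,t}-\Delta_{i,t}\le\sigma+\zeta_{i,t}$ for all $i,t$, where $\sigma\ge0$ is a constant and the $\zeta_{i,t}$ are nonnegative. With probability at least $1-e^{-\lambda}$,
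\[
R_T(\psi)\le(4\eta+2\sigma)T+2\Lambda\lambda+\sum_{i,t}\zeta_{i,t}.
\]
\end{lemma}

\begin{proof}
If the hired provider $I=I_t$ differs from the best provider $j$, the regret of the round is at most
\[
\Delta_{I,t}-\Delta_{j,t}+e_{I,t}+e_{j,t}\le2\Delta_{I,t}+2\sigma+\zeta_{I,t}+\zeta_{j,t}.
\]
Provider $i$ can be hired only if $B_{i,t}\ge\Delta_{i,t}$. So $\Delta_{I_t,t}\le\Lambda$, and \eqref{eq:bonus} gives $\E_t\Delta_{I_t,t}\le\eta$. As $e^x\le1+2x$ on $[0,1]$, we get $\E_t\exp(\Delta_{I_t,t}/\Lambda)\le\exp(2\eta/\Lambda)$. By Markov's inequality, $\sum_t\Delta_{I_t,t}\le2\eta T+\Lambda\lambda$ with probability at least $1-e^{-\lambda}$.
\end{proof}

\begin{theorem}\label{thm:regret}
For every $\psi$, with probability at least $1-\kappa$ we have $R_T(\psi)\le\overline R$, where
\[
\overline R=8M\sqrt{DT}\ \text{ for \Lead},\qquad
\overline R=75M^{3/2}\sqrt{DT}\,\log_2T\ \text{ for \Smooth}.
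\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:forecast} to each stored forecaster and Lemma~\ref{lem:regret} once. These are at most $M(M+1)K+1\le2M^2T$ events, so they all hold with probability at least $1-\kappa$.

\medskip\noindent\textbf{Part 1: \Lead.} Let $q_{i,t}=\E_t\mathbf 1\{I_t=i\}$. If $e_{i,t}>\max\{\eta,\Delta_{i,t}\}$, a bonus of at least $e_{i,t}$ gets $i$ hired, so $q_{i,t}\ge\eta/(Me_{i,t})$ by \eqref{eq:bonus}. In all cases, therefore, $e_{i,t}-\Delta_{i,t}\le\eta+Mq_{i,t}e_{i,t}^2/\eta$. The two lemmas give
\[
R_T(\psi)\le6\eta T+2\lambda+M^2D/\eta\le8M\sqrt{DT}.
\]

\noindent\textbf{Part 2: \Smooth.} Say that $i$ \emph{fails at level $k$} in round $t$ if $k$ is the first level with $|\hat v^k_{i,t}(\psi)-v_{i,t}|>\eps_k/2$. This cannot happen at level $0$. If $i$ fails at no level, then $e_{i,t}\le\eps_K/2$. If it fails at level $k$, then $|\hat v^{k-1}_{i,t}(\psi)-v_{i,t}|\le\eps_k$, which has two consequences. First, $e_{i,t}\le3\eps_k$. Second, $v_{i,t}$ lies in the clipping interval of \eqref{eq:est}, so clipping increases no error, and Jensen's inequality gives
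\begin{equation}\label{eq:fail}
\int_0^1\bigl(y^k_{i,t}(\rho_k(\psi,u))-v_{i,t}\bigr)^2du>\eps_k^2/4 .
\end{equation}
Let $W_{i,k}$ be the set of rounds in which $i$ fails at level $k$ and $\Delta_{i,t}\le3\eps_k$. Then Lemma~\ref{lem:regret} applies with $\sigma=\eps_K/2$ and $\zeta_{i,t}=\sum_k3\eps_k\mathbf 1\{t\in W_{i,k}\}$.

For $t\in W_{i,k}$, a bonus $B_{i,t}\ge3L\eps_k$ gives $i$ a lead of at least $(3L-3)\eps_k>2L\eps_k$. By \eqref{eq:bonus} and \eqref{eq:sandwich}, each forecaster $(i,k,z)$ with $z\in N_k(\psi)$ thus has $q_t\ge\eps_K/(M\eps_k)$. Integrating the bound of Lemma~\ref{lem:forecast} over $z=\rho_k(\psi,u)$ and using \eqref{eq:fail}, we obtain
\[
|W_{i,k}|\cdot\frac{\eps_K}{M\eps_k}\cdot\frac{\eps_k^2}4\le D,
\qquad\text{that is,}\qquad\eps_k|W_{i,k}|\le\frac{4MD}{\eps_K}.
\]
Put $H=\sqrt{MDT}$. Our parameters satisfy $\eps_KT\le H$, $MD/\eps_K\le2H$, $\lambda\le H/16$ and $K\le\frac12\log_2T$. Since $\Lambda=30MK$,
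\[
R_T(\psi)\le(4\Lambda+1)\eps_KT+2\Lambda\lambda+12M^2KD/\eps_K\le150MKH\le\overline R.\qedhere
\]
\end{proof}

We can now state the main result in full.

\begin{corollary}
For all $\kappa,\mu\in(0,1)$, resampling combined with either rule gives a reverse auction with the following properties.
\begin{enumerate}
\item It is EPIC and EPIR. With \Smooth, the allocation is also ex-post monotone and the auction is horizon-EPIC.
\item For every bid vector, its regret with respect to the virtual costs $\Psi_i(b_i)$ is at most $\overline R=\widetilde O(\sqrt T)$ with probability at least $1-\kappa-M\mu$.
\item With $\kappa=M\mu=1/T$ and truthful bids, the user's expected utility is at least $\mathrm{OPT}-\overline R-2(1+\sum_i\oc_i)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Both rules are monotone for a fixed history, and \Smooth\ is monotone for a fixed table. As $\Psi_i$ is increasing, the corresponding functions $a$ in Theorem~\ref{thm:pay} are non-increasing. This proves (1), EPIR having been noted already. Part (2) is Theorem~\ref{thm:regret} on the event that no bid is resampled.

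For (3), Fubini's theorem gives $\E[c_iA(c_i)+\int_{c_i}^{\oc_i}A]=\E[\Psi_i(c_i)A(c_i)]$ for bounded $A$, and in particular $\E\Psi_i(c_i)=\oc_i$. By the payment formula of Theorem~\ref{thm:pay} for a fixed table, which needs no monotonicity, the user's expected utility is $\mathrm{OPT}$ minus the expected regret. For each cost vector the regret exceeds $\overline R$ with probability at most $2/T$, and it never exceeds $T(1+\sum_i\Psi_i(c_i))$. Taking expectations over the costs proves (3).
\end{proof}

\section{Examples for the Original Mechanism}\label{sec:examples}

These examples explain why we changed the mechanism. The proofs above do not depend on them.

\paragraph{Payments.} The procedure ROSA of \cite{patra} resamples uniformly on $[b,\oc]$. Let $\oc=1$, and use the monotone rule that hires a given provider exactly when $\tilde b\le\frac12$. With cost $c$ and bid $b\le\frac12$, its expected utility is
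\[
(b-c)\Bigl(1-\frac{\mu}{2(1-b)}\Bigr)+\frac12-b=\frac12-c+\frac{\mu(c-b)}{2(1-b)} .
\]
Any bid with $0<b<c\le\frac12$ beats the truth, contrary to their Theorem~3.

\paragraph{Allocation.} Run their Algorithm~2 with $M=3$, $d=1$, $x_t=1$, their value of $\alpha$, and $T$ large. Group the rounds into cycles of three, and the cycles into consecutive blocks of lengths $n_s=\lceil4^s\alpha^2\rceil-1$ for $s=1,\dots,5$. In block $s$, every provider active at stage $s$ collects its $n_s$ samples for that stage. The confidence widths are then equal. A provider is therefore dropped for good exactly when its score, meaning its estimate minus its virtual cost, trails the best by more than $2^{2-s}$.

Let $\psi_2=0.3$ and $\psi_3=0.55$, and compare $\psi_1=0$ with $\psi_1=0.1$. Let all rewards in blocks 1 and 2 be zero, so that nobody is dropped there. Continue with the rewards below. The scores shown are accurate to within $0.01$, and a star marks a provider who is dropped.
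\begin{center}
\begin{tabular}{ccccc}
\toprule
Block & Rewards & Threshold & Scores if $\psi_1=0$ & Scores if $\psi_1=0.1$\\
\midrule
3 & $(0,0,0)$ & $1/2$ & $(0,\,-0.3,\,-0.55^*)$ & $(-0.1,\,-0.3,\,-0.55)$\\
4 & $(0,0.1,0.65)$ & $1/4$ & $(0,\,-0.2,\,\cdot\,)$ & $(-0.1,\,-0.2^*,\,0.1)$\\
5 & $(0,1,0)$ & $1/8$ & $(0^*,\,0.7,\,\cdot\,)$ & $(-0.1,\,\cdot\,,\,-0.55^*)$\\
\bottomrule
\end{tabular}
\end{center}
After these $O(\log T)$ rounds, provider 1 is never hired under the lower bid and is always hired under the higher one, contrary to their Theorem~5.

\section{Conclusion}

A random bonus, online regression and resampling suffice for a truthful and asymptotically optimal reverse auction in the sense of \cite{patra}. Making the estimates Lipschitz in the virtual costs extends truthfulness to the whole horizon.

\paragraph{Future Work.} We do not know whether an ex-post monotone rule can match the $\sqrt{T\ln T}$ dependence of \Lead. As in \cite{bks}, a small $\mu$ produces rare but large premiums, so it would also be useful to learn what is achievable with bounded payments.

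\end{document}
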